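# Pointwise Convergence and Near-Optimal Sparsity of Forward-Backward Greedy Multiscale Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward algorithm of Shekhar and Patra fits noisy data by greedily selecting Gaussians of decreasing width. Their convergence theorem concerns correlations of the error with the kernel functions at one scale. We bound the error itself, at every point of the domain, allowing the selected functions and the target to depend on the noise. For a tolerance schedule that visits scales at intervals of order $\log\log n$, we then show that the algorithm performs as if it knew the best bandwidth at each point, and that it stops refining near that bandwidth. Up to logarithmic factors, a single run attains the minimax rate on every Besov ball $B^\alpha_{p,\infty}$ with $\alpha>d/p$, in every $L^q$ norm, with a representation of the optimal size $n^{d/(2\alpha+d)}$. The main tool is a localization principle for least squares with Gaussians whose centers may cluster.

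## 1 Introduction

Multiscale kernel models describe the global shape of a dataset with wide functions and correct it locally with narrow ones. When the functions are chosen greedily, one hopes that narrow functions are spent only where they are needed, so that the model is both accurate and much smaller than the data. We prove this for the forward-backward method of Shekhar and Patra [16].

We observe $y_i=f(x_i)+\xi_i$ at the $n$ points of a set $X\subset\Omega=[0,1]^d$, with noise level $\sigma$. At scale $s$, the method selects Gaussian columns $b_z$, $z\in X$, until the best remaining column fails a test with tolerance $\epsilon_s$. Let $P$ be the projector onto the selected columns, $v$ the noise-free part of the target, $\vartheta_s=\min_z\|b_z\|_2$ and $\tau=\max_z\|(I-P)b_z\|_2$. The convergence theorem [16, Theorem 5] states that

$$
\Pr\Big(\max_z\frac{|(v-Pv)^Tb_z|}{\|b_z\|_2^2}\ge\epsilon_s+a\Big)\le 2|C_s|\exp\Big(-\frac{\vartheta_s^4a^2}{2\sigma^2\tau^2}\Big),\tag{1}
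$$

where $|C_s|$ is the number of selected columns. This controls only local averages of the error, and gives no rate for estimating $f$. Its proof also applies a tail bound for fixed vectors to $(I-P)b_z$, which depends on the noise. The accompanying size bound [16, Theorem 7] is of order $n/\lambda^2$ when $\vartheta_s\epsilon_s=\lambda$, which is nearly linear for $\lambda$ near the noise level.

For general dictionaries, orthogonal greedy algorithms have Hilbert-norm rates governed by the $\ell^1$ norm of an expansion of the target [2, 4], with improvements for dictionaries of small entropy [12, 17]. Faster statistical rates are known under eigenvalue or covariance conditions [9, 18, 22], which fail for densely placed Gaussians. Hangelbroek and Ron [8] obtain optimal $N$-term rates for Gaussians of varying width by a construction that starts from the wavelet expansion of $f$.

The closest algorithms are adaptive versions of multilevel kernel interpolation [21]. Avesani, Iske, Multerer and Wenzel [1] show that multiscale $f$-greedy interpolation attains the single-scale rate on the native Sobolev space, up to an arbitrarily small loss in the exponent. Kempf [10] and Lot and Rieger [13] prove error bounds for residual-driven selection from quasi-uniform sets. These works use kernels of finite smoothness, as do the uniform bounds for kernel projectors in [7], which require quasi-uniform centers. Spatial adaptivity under noise is classical for wavelet shrinkage and local bandwidth selection [6, 11, 14]. To our knowledge, it has not been established for a greedy Gaussian method.

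Our contributions are the following.

1. We prove (1), up to constants and logarithms, for the data-dependent projector, and strengthen it to a pointwise bound on the error (Theorem 1).
2. We prove a pointwise oracle inequality for the final approximation and a spatially adaptive bound on its size (Theorem 2). The selection and deletion routines of [16] are unchanged. We choose only the tolerances and the truncation scale, and our choice skips scales.
3. We deduce adaptive minimax rates and optimal data reduction on Besov balls, both up to logarithms, including the range $p<1$ (Section 5).

## 2 Multiscale Approximation space

Write $\ell=\log n$. We assume throughout that

$$
c_0\,n|Q|\le\#(X\cap Q)\le n|Q|/c_0\quad\text{for all axis-parallel cubes }Q\subset\Omega\text{ with }n|Q|\ge\ell^2.\tag{D}
$$

This holds for regular grids. By Chernoff's inequality and a union bound, it also holds with probability tending to one for samples from a density bounded above and below.

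Fix $A\ge1$. Constants $c,C$ may depend on $d,c_0,A$, and $n$ is assumed large in terms of these. The symbol $\Lambda$ denotes a power of $\ell$ **whose exponent depends only on $d$**. It may change from line to line.

### 2.1 Gaussian sums at one scale

As in [16], let $T=\operatorname{diam}(X)^2/2$ and

$$
h_s=(T2^{-s})^{1/2},\qquad g_z(x)=e^{-|x-z|^2/h_s^2},\qquad b_z=g_z|_X .
$$

Let $W(x,a)$ be the set of points of the domain within $\ell^\infty$ distance $a$ of $x$. The analysis uses the parameters

$$
B=\ell^{2d+4},\qquad m=\lceil3B\rceil,\qquad\rho=m^{d+4},\qquad\eta=ne^{-2B}.
$$

A scale is *resolved* if $\nu:=nh_s^d\ge\rho^{2d}$.

When working at a single resolved scale, we measure lengths in units of $h_s$. Then $g_z(x)=e^{-|x-z|^2}$ and the domain is a cube of side $1/h_s$. We partition it into congruent cubes, called *cells*, with side in $[c,1]$. For functions or vectors on $X$, put

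$$
\langle F,G\rangle=\nu^{-1}\sum_{x\in X}F(x)G(x),\qquad\|F\|^2=\langle F,F\rangle .
$$

A subscript $Q$ restricts the sum to $Q$, and $\|\cdot\|_2$ is the unnormalized Euclidean norm on $X$. By (D), each cell contains $\asymp\nu$ points, so $\|g_z\|\asymp1$ and $\vartheta_s^2\asymp\nu$.

We need some classical polynomial estimates. Let $Q$ be a box with sides at least $a$, let $\deg p\le j$, and let $x\in Q$, $w\in\mathbb C^d$. The iterated Markov inequality and Bernstein's growth lemma give, respectively,

$$
|p(x+w)-p(x)|\le\big(e^{2\sqrt d\,j^2|w|/a}-1\big)\sup_Q|p|,\qquad |p(x+w)|\le(3+4|w|/a)^{dj}\sup_Q|p|.\tag{2}
$$

Suppose $j\le m$ and $Q$ is a cube in the domain of side $a\ge c$. By (2), $|p|$ exceeds half its supremum on a subcube of side $\asymp a/m^2$. Applying (D) to that subcube gives

$$
\sup_Q|p|\le2\max_{X\cap Q}|p|,\qquad\sup_Q|p|\le Cm^d\|p\|_Q.\tag{3}
$$

A sum $F$ of Gaussians of width at least one, with weights $a=(a_z)$, is entire and satisfies $|F(w)|\le\|a\|_1e^{|\operatorname{Im}w|^2}$. Let $p$ be its Taylor polynomial of degree $j$ at a real point $x$. Cauchy's estimate on complex lines through $x$ gives

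$$
|F(w)-p(w)|\le\|a\|_1\,e^{\kappa^2|w-x|^2}\kappa^{-j}\qquad(\kappa\ge2).\tag{4}
$$

We call $F=\sum_{z\in X}a_zg_z$ *tame* if $\|a\|_1\le e^B$.

**Lemma 1.** *Let $F$ be tame and $Q$ a cell. On $Q$, the function $F$ is within $\eta$ of a polynomial of degree at most $m$. For $x\in Q$ and $w\in\mathbb C^d$ with $|w|\le m^{-2}$,*

$$
|F(x)|\le Cm^d\|F\|_Q+\eta,\qquad|F(x+w)-F(x)|\le Cm^{d+2}|w|\,\|F\|_Q+\eta .
$$

*Proof.* Take $j=m$ and $\kappa=e$ in (4). The error is at most $Ce^{-2B}$ within complex distance one of $Q$. Apply (2) and (3) to the Taylor polynomial. ∎

### 2.2 Localization

Multiplication by a cutoff takes a function out of the span of the selected Gaussians. Multiplying its *weights* by a cutoff does not. The next lemma shows that the two operations nearly agree for a Gaussian cutoff, even when the weights are large and cancel. It plays the role that superapproximation plays for finite elements [15].

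**Lemma 2.** *Let $F=\sum a_zg_z$ be tame and let $x_0$ lie in the domain. There are $\psi_z\in[0,1]$ and $Y>0$ such that $F^\sharp=\sum\psi_za_zg_z$ satisfies:*

1. $|F(x_0)|\le\Lambda Y$;
2. $Y^2\le2\langle F,F^\sharp\rangle+e^{-B/2}$;
3. *$\|F^\sharp\|_Q\le3Y$ for cells $Q\subset W(x_0,\rho)$, and $|F^\sharp|\le\eta$ on all other cells.*

*Proof.* Translate so that $x_0=0$. Put

$$
\delta=m^{-2d-6},\qquad\varphi(x)=e^{-\delta|x|^2},\qquad\psi_z=e^{-\delta|z|^2/(1-\delta)},
$$

and let $Z\sim N(0,\frac\delta2I)$. A Gaussian integral gives

$$
\mathbb E\,g_z(x+\mathrm iZ)=(1-\delta)^{-d/2}e^{-|x-z|^2/(1-\delta)}.
$$

Replacing $x$ by $(1-\delta)x$, expanding the square and summing over $z$, we obtain the identity

$$
F^\sharp(x)=(1-\delta)^{d/2}\varphi(x)\,\mathbb E\,F(x-\delta x+\mathrm iZ).\tag{5}
$$

Since $\mathbb Ee^{|Z|^2}=(1-\delta)^{-d/2}$, we have $|F^\sharp|\le e^B\varphi$.

Let $\mathcal Q$ be the set of cells meeting the ball $\{\delta|x|^2\le3B\}$. These cells lie in $W(0,\rho)$, and $|F^\sharp|\le e^{-2B}$ on all others.

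Let $x\in Q\in\mathcal Q$, so that $\delta|x|\le2\sqrt{B\delta}$. If $|Z|^2\le12B\delta$, then $w=-\delta x+\mathrm iZ$ satisfies $|w|\le6m^{-d-5/2}$. Lemma 1 then gives

$$
|F(x+w)-F(x)|\le Cm^{-1/2}\|F\|_Q+\eta .
$$

The complementary event contributes at most $Ce^{-2B}$ to the expectation of this difference, because

$$
\mathbb E\big[e^{|Z|^2};\,|Z|^2>12B\delta\big]\le e^{-3B}\,\mathbb Ee^{|Z|^2/(2\delta)}=2^{d/2}e^{-3B}.
$$

The factor $(1-\delta)^{d/2}=1+O(\delta)$ is handled by the first bound of Lemma 1. Hence (5) yields

$$
|F^\sharp(x)-\varphi(x)F(x)|\le Cm^{-1/2}\varphi(x)\|F\|_Q+C\eta.\tag{6}
$$

Put $\varphi_Q=\sup_Q\varphi$ and

$$
Y^2=e^{-B}+\sum_{Q\in\mathcal Q}\varphi_Q\|F\|_Q^2 .
$$

Claim 1 follows from Lemma 1 on the cell containing $0$, and claim 3 follows from (6). On each $Q\in\mathcal Q$, the function $\log\varphi$ varies by $O(\sqrt{B\delta})$, so $\varphi\ge\frac34\varphi_Q$ there. Therefore (6) gives

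$$
\langle F,F^\sharp\rangle\ge\tfrac12\sum_{Q\in\mathcal Q}\varphi_Q\|F\|_Q^2-Cne^B\eta,
$$

which proves claim 2. ∎

### 2.3 Approximation of polynomials

All centers must be data points, even near the boundary. We arrange this by the norming-set argument of [20, Chapter 3].

**Lemma 3.** *Suppose $\rho h_s\le1$, and let $W=W(x_0,\rho)$. Let $\deg p\le m$, $\sup_W|p|\le1$ and $1\le k\le\ell^2$. There is $G=\sum_{z\in X}c_zg_z$ with*

$$
\sup_W|p-G|\le\Lambda e^{-k},\qquad\|c\|_1\le\Lambda e^{C_1k},
$$

*where $C_1$ depends only on $d$.*

*Proof.* Let $Z,Z'$ be independent $N(0,\frac12I)$ vectors and put $q(z)=\mathbb E\,p(z+\mathrm iZ)$. The coordinates of $Z'+\mathrm iZ$ are independent and rotation invariant in $\mathbb C$, so

$$
p(x)=\mathbb E\,p(x+Z'+\mathrm iZ)=\pi^{-d/2}\int_{\mathbb R^d}q(z)g_z(x)\,dz .
$$

The sides of $W$ are at least $\rho$, so (2) gives $|q(z)|\le Ce^{\operatorname{dist}(z,W)}$. Restricting the integral to $\operatorname{dist}(z,W)\le2\sqrt k$ therefore changes it by at most $Ce^{-k}$ on $W$. A sufficiently fine Riemann sum now approximates $p$ on $W$ within $Ce^{-k}$, with total absolute weight at most $C\rho^de^{2k}$.

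It remains to move the centers into $X$. Given a center $z$ of this sum, choose a cube $Q$ of side $\sqrt k$ in the domain, within distance $2\sqrt k$ of $z$. Put $\kappa_0=2\cdot11^d$. By (2) and (3), every polynomial $\tilde p$ of degree at most $j$, where $1\le j\le m$, satisfies

$$
|\tilde p(z)|\le\kappa_0^j\max_{X\cap Q}|\tilde p|.
$$

By Hahn–Banach, there are weights with $\|a\|_1\le\kappa_0^j$ such that $\tilde p(z)=\sum_{z'\in X\cap Q}a_{z'}\tilde p(z')$ for all such $\tilde p$.

Apply this to the Taylor polynomial of $z'\mapsto g_{z'}(x)$ at $z$, and use (4) with $\kappa=e\kappa_0$. For all real $x$,

$$
\Big|g_z(x)-\sum_{z'}a_{z'}g_{z'}(x)\Big|\le e^{C_2k-j},\qquad C_2=e^2\kappa_0^2(2+\sqrt d)^2 .
$$

Take $j=\lceil(C_2+3)k\rceil\le m$ and substitute into the Riemann sum. ∎

## 3 Multiscale Algorithm

We recall Algorithms 1, 3 and 4 of [16]. At scale $s$, the input is a target $t\in\mathbb R^n$ and a tolerance $\epsilon>0$.

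> **Forward selection.** Start with $S=\emptyset$. Let $u$ be the least-squares fit of $t$ from $\operatorname{span}\{g_z:z\in S\}$. Choose $z\in X$ maximizing $|(t-u)^Tb_z|/\|b_z\|_2$. If $|(t-u)^Tb_z|\ge\epsilon\|b_z\|_2^2$, add $z$ to $S$ and repeat. Otherwise stop.
>
> **Backward deletion.** Remove the center whose weight $a_z$ minimizes $|a_z|\|b_z\|_2$, and refit. Accept such removals as long as the total increase in the residual sum of squares is at most $\vartheta_s^2\epsilon^2$. Call the resulting function $f_s$.
>
> **Multiscale loop.** Put $t_0=y$. For $s=0,\dots,\omega$, run both routines on $(t_s,\epsilon_s)$ and set $t_{s+1}=t_s-f_s|_X$. Return $f^\omega=\sum_{s\le\omega}f_s$.

We write $|C^\omega|$ for the number of Gaussians in $f^\omega$. The choice $\epsilon_s=\infty$ skips scale $s$.

The next lemma makes Section 2 applicable to the selected functions. It starts from the independence bound of [16, Theorem 4] and a volume argument of the kind used in [12].

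**Lemma 4.** *At a resolved scale, let $S$ be produced by forward selection with $\|t\|_2\le n^A\epsilon$. Then:*

1. *every ball of radius one contains at most $C\ell^d$ points of $S$;*
2. *every $u=\sum_{z\in S}a_zg_z$ satisfies $\|a\|_1\le e^{B/2}\|u\|_2$.*

*Proof.* (1) If $z$ is accepted when the current projector is $P'$, then

$$
\epsilon\le\epsilon\|b_z\|_2^2\le\|t\|_2\,\|(I-P')b_z\|_2 .
$$

So each selected column is at distance at least $n^{-A}$ from the span of the earlier ones. As $g_z(x)$ is 1-Lipschitz in $z$, the set $S$ is $n^{-A-1}$-separated.

Suppose $k$ centers lie in a unit ball. By Gram–Schmidt, the singular values of their $n\times k$ matrix have product at least $n^{-Ak}$. Each is at most $n$. By (4), applied in the variable $z$, the matrix is entrywise within $Ce^{-j}$ of one of rank at most $(j+1)^d$. If $k\ge2(j+1)^d$, it follows that

$$
n^{-Ak}\le n^k(Ce^{-j})^{k/2}.
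$$

This is false for $j=\lceil(2A+3)\ell\rceil$.

(2) Translate and normalize so that $0\in S$ and $a_0=1=\max|a_z|$. We isolate this weight with an annihilating polynomial, as in Prony's method. Let $N=\lceil\ell^{2d+5/2}\rceil$, let $T_N$ be the Chebyshev polynomial, and put

$$
q(z)=\frac{T_N\big(1+(1-z\cdot z)/(8N)\big)}{T_N\big(1+1/(8N)\big)}\prod_{z'\in S,\ 0<|z'|\le1}\Big(1-\frac{z\cdot z'}{|z'|^2}\Big).
$$

Then $q(0)=1$, and $q$ vanishes at the other centers in the unit ball.

Let $z$ be real with $|z|\ge1$. The numerator has modulus at most $\max\{1,(|z|^2/4N)^N\}\le e^{|z|^2/4}$. The denominator is at least $\frac12e^{\sqrt N/4}$. By part (1) and separation, the product has modulus at most

$$
(2n^{A+1}|z|)^{C\ell^d}\le e^{C\ell^{d+1}+|z|^2/4}.
$$

Consequently the function $U(x)=e^{x\cdot x}u(x)=\sum a_ze^{2z\cdot x-|z|^2}$ satisfies

$$
q(\partial/2)U(0)=\sum_{z\in S}a_zq(z)e^{-|z|^2}\ge1-2ne^{C\ell^{d+1}-\sqrt N/4}\ge\tfrac12 .
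$$

The degree of $q$ is at most $3N$, and its coefficients are at most $e^{CN}$ by Cauchy's estimate on the unit polydisc. So some Taylor coefficient of $U$ of order at most $3N$ has modulus at least $e^{-CN\log N}\ge e^{-j}$, where now $j=\lceil\ell^{2d+3}\rceil$.

Let $p$ be the Taylor polynomial of $U$ of degree $j$, and let $Q$ be the cell containing $0$. Cauchy's estimate, (2) and (3) give $e^{-j}\le C^j\max_{X\cap Q}|p|$. Since $|U(w)|\le ne^{|w|^2}$, the argument for (4) with $\kappa=\sqrt j$ gives

$$
\sup_Q|U-p|\le ne^{dj}j^{-j/2}.
$$

Hence $\|u\|_2\ge e^{-Cj}$. Finally $\|a\|_1\le n$, and $ne^{Cj}\le e^{B/2}$. ∎

## 4 Approximation Analysis

We first fix the statistical setting.

1. The design is fixed and satisfies (D), and $f$ is bounded.
2. The $\xi_i$ are independent, with $\mathbb Ee^{a\xi_i}\le e^{\sigma^2a^2/2}$ for all real $a$. The case $\sigma=0$ is allowed.
3. Every scale sees the same noise vector $\xi$. Targets and tolerances may depend on it.

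All results hold on the following event, which does not depend on $f$.

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which $\|\xi\|_\infty\le3\sigma\sqrt\ell$ and*

$$
|\langle\xi,F\rangle_Q|\le\Lambda\sigma\big(\nu^{-1/2}\|F\|_Q+\eta\big)
$$

*for every resolved scale, every cell $Q$ and every tame $F$.*

*Proof.* For each scale and cell, choose a Euclidean orthonormal basis of the polynomials of degree at most $m$ restricted to $X\cap Q$. Together with the coordinate vectors, these are at most $Cn\ell$ fixed unit vectors. Let $\mathcal E$ be the event that all their inner products with $\xi$ have modulus at most $3\sigma\sqrt\ell$. A union bound gives its probability.

On $\mathcal E$, every polynomial $p$ of degree at most $m$ satisfies

$$
|\langle\xi,p\rangle_Q|\le3\sigma\sqrt\ell\,(m+1)^{d/2}\nu^{-1/2}\|p\|_Q .
$$

Now approximate $F$ by Lemma 1. ∎

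### 4.1 Single scale analysis

The following is a pointwise counterpart of the Hilbert-space inequality behind the analysis of orthogonal greedy algorithms [2, 4].

**Proposition 1.** *Assume $\mathcal E$. Let $S'$ be a subset of a set $S$ as in Lemma 4. Let $v$ be a function with $\|v\|_\infty+\sigma\le n^A$, and let $u$ be the least-squares fit of $v|_X+\xi$ with centers $S'$. Put $\Gamma=\max_{z\in X}|\langle v+\xi-u,g_z\rangle|$. For every $x_0$ and every $G=\sum_{z\in X}c_zg_z$ with $\|c\|_1\le e^B/2$,*

$$
|v(x_0)-u(x_0)|\le\Lambda\Big(\sup_{W(x_0,\rho)}|v-G|+\sqrt{\Gamma\|c\|_1}+\sigma\nu^{-1/2}+e^{-B/4}\Big).
$$

*The same holds with $\xi$ and $\sigma$ replaced by zero.*

*Proof.* We have $\|u\|_2\le n^{A+1}$, so $F=G-u$ is tame by Lemma 4. Apply Lemma 2. The residual $v+\xi-u$ is orthogonal to $g_z$ for every $z\in S'$. Therefore

$$
\langle v+\xi-u,F^\sharp\rangle=\sum_z\psi_zc_z\langle v+\xi-u,g_z\rangle\le\Gamma\|c\|_1 .
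$$

On $X$ we have $F=(v+\xi-u)-(v-G)-\xi$. We pair the last two terms with $F^\sharp$ cell by cell. On the at most $C\rho^d$ cells in $W=W(x_0,\rho)$, use $\|F^\sharp\|_Q\le3Y$, Cauchy–Schwarz and Lemma 5. On the other cells, use $|F^\sharp|\le\eta$. This gives

$$
Y^2\le2\Gamma\|c\|_1+\Lambda Y\Big(\sup_W|v-G|+\sigma\nu^{-1/2}\Big)+Ce^{-B/2}.
$$

Solve for $Y$, and use $v-u=(v-G)+F$ and $|F(x_0)|\le\Lambda Y$. ∎

We state the first main result in the original units.

**Theorem 1.** *There are $\theta\in(0,1)$ and a power $\Lambda$ of $\log n$, with $\theta$ and the exponent depending only on $d$, such that the following holds on $\mathcal E$. Let $s$ be resolved, and let $v:\Omega\to\mathbb R$ and $\epsilon>0$ satisfy $\|v\|_\infty+\sigma\le n^A\epsilon$. Both may depend on the data. Run forward selection and backward deletion on $t=v|_X+\xi$.*

*(a) Let $P$ be the projector at the end of forward selection and $\tau=\max_z\|(I-P)b_z\|_2$. Then*

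$$
\max_{z\in X}\frac{|(v-Pv)^Tb_z|}{\|b_z\|_2^2}\le C\epsilon+\Lambda\frac{\sigma\tau}{\vartheta_s^2}.
$$

*(b) Suppose $\rho h_s\le1$. For $x\in\Omega$, put $W=W(x,\rho h_s)$, $M=\sup_W|v|$ and $E=\min_{\deg p\le m}\sup_W|v-p|$. Then*

$$
|v(x)-f_s(x)|\le\Lambda\big(E+\epsilon^\theta M^{1-\theta}+\epsilon+\sigma/\vartheta_s\big).
$$

*(c) If $\sup_{W(x,3\rho h_s)}|v|+\sigma/\vartheta_s\le\epsilon/\Lambda$, then no center is selected in $W(x,\rho h_s)$, and $|f_s(x)|\le e^{-B}\epsilon$.*

*Proof.* Rescale lengths by $h_s$ and values by $\epsilon$, so that $\epsilon=1$. Then $\|t\|_2\le n^{A+1}$, and Lemma 4 applies with $A+1$ in place of $A$. Let $S$ and $u$ be the output of forward selection, and let $z^*$ be the rejected maximizer. For all $z\in X$,

$$
|\langle t-u,g_z\rangle|\le\|g_z\|\,\|g_{z^*}\|\le C.\tag{7}
$$

For $S'\subset S$ and $z\in X$, let $F_z$ be $g_z$ minus its least-squares fit with centers $S'$. This function is tame, and $\|F_z\|\le C$. Apply Proposition 1 to the function $g_z$, with no noise and $G=0$. It gives $|F_z|\le\Lambda e^{-B/4}$ outside $W(z,2\rho)$. Summing over the cells that meet this window and using Lemma 5, we get

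$$
|\langle\xi,F_z\rangle|\le\Lambda\sigma\nu^{-1/2}\|F_z\|+n^{-1},\qquad|\langle v,F_z\rangle|\le\Lambda\sup_{W(z,2\rho)}|v|+n^{-1}.\tag{8}
$$

(a) Take $S'=S$. Then $\langle v-Pv,g_z\rangle=\langle t-u,g_z\rangle-\langle\xi,F_z\rangle$ and $\|F_z\|\le\nu^{-1/2}\tau$. Apply (7) and (8).

(b) Put $\theta=1/(C_1+2)$. If $M<e^{1/\theta}$, take $G=0$. Otherwise put $k=\theta\log M\in[1,\ell^2]$. The best polynomial approximation of $v$ on $W$ is bounded there by $2M$, so Lemma 3 provides $G$ with

$$
\sup_W|v-G|\le E+\Lambda M^{1-\theta},\qquad\|c\|_1\le\Lambda M^{1+C_1\theta}=\Lambda M^{2-2\theta}\le e^B/2 .
$$

In both cases, Proposition 1 and (7) prove the claim with $u$ in place of $f_s$.

By Pythagoras' theorem and the deletion rule, $\|u-f_s\|_2\le\vartheta_s$. So $u-f_s$ is tame and $\|u-f_s\|\le C$. Lemma 1 gives $|u-f_s|\le\Lambda$ throughout the domain.

(c) Suppose $z\in W(x,\rho)$ is accepted when the current set is $S'$. Then $|\langle t,F_z\rangle|\ge\|g_z\|^2\ge c$. This contradicts (8) if the power $\Lambda$ in the hypothesis is large enough. So all centers are farther than $\rho$ from $x$, and $|f_s(x)|\le e^{B-\rho^2}\le e^{-B}$. ∎

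*Remark 1.* The bound (1) cannot hold literally. Its right side vanishes when nothing is selected, which under Gaussian noise has positive probability however large $v$ is. Part (a) is a valid replacement under (D), with the same dependence on $\sigma$, $\tau$ and $\vartheta_s$. Parts (b) and (c) have no counterpart in [16]. The theorem does not depend on how the tolerance is chosen, provided its hypotheses hold.

### 4.2 Multiscale analysis

Fix $K\ge K_0$, where $K_0=K_0(d)$ is chosen in the proof. Put

$$
L=\lceil2K\log_2\ell\rceil,\qquad R=2^{L/2}\asymp\ell^K .
$$

Let $J$ be the largest integer with $nh_{JL}^d\ge R$. Given $\lambda>0$, we take

$$
\omega=JL,\qquad\epsilon_s=\begin{cases}\lambda/\vartheta_s,&s\in\{L,2L,\dots,JL\},\\ \infty,&\text{otherwise.}\end{cases}\tag{9}
$$

These tolerances satisfy the hypothesis of [16, Theorem 4], with $\Delta=\lambda^2/n$ and $\gamma=\lambda/\|y\|_2$.

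Our benchmark is a version of the ideal local bandwidth of [11, 14]. For an integer $r\ge1$ and $0<h\le1$, define

$$
\operatorname{osc}(x,h)=\inf_{\deg p<r}\ \sup_{W(x,h)}|f-p|,
$$

$$
\beta(x,h)=\max\Big\{h^r\|f\|_\infty,\ \sup_{h\le h'\le1}(h/h')^r\operatorname{osc}(x,h')\Big\}.
$$

The local bias $\beta(x,h)$ is nondecreasing in $h$, and $h^{-r}\beta(x,h)$ is nonincreasing. In particular, it is continuous in $h$. Let $h^*(x)$ be the largest $h\in[n^{-1/d},1]$ with

$$
\beta(x,h)\le\lambda(nh^d)^{-1/2},
$$

and put $h^*(x)=n^{-1/d}$ if there is none. The algorithm does not use $r$.

**Theorem 2.** *Run the algorithm with (9) and $\lambda\ge\max\{R\sigma,n^{-A}\|f\|_\infty\}$. For every $r$, there is $C'=C'(d,r,K)$ such that the following holds on $\mathcal E$ when $n\ge n_0(d,c_0,A,r,K)$. For all $x\in\Omega$,*

$$
|f^\omega(x)-f(x)|\le(\log n)^{C'}\min_{n^{-1/d}\le h\le1}\Big\{\beta(x,h)+\frac\lambda{\sqrt{nh^d}}\Big\}.\tag{10}
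$$

*Moreover,*

$$
|C^\omega|\le(\log n)^{C'}\int_\Omega h^*(x)^{-d}\,dx.\tag{11}
$$

If $h^*$ is not measurable, (11) holds with the lower integral.

*Proof.* In this proof, the index $j$ refers to scale $jL$, and exponents of $R$ depend only on $d$ and $r$. Thus $h_j=\sqrt TR^{-j}$, and $\epsilon_j\asymp\lambda(nh_j^d)^{-1/2}$ is increasing. Put $v_0=f$ and $v_j=v_{j-1}-f_j$. The target at level $j$ is $v_{j-1}|_X+\xi$.

Fix $\Lambda$ and $\theta$ from Theorem 1. Choose $K_0$ so that

$$
R\ge\rho^{2d},\qquad R^{1/8}\ge(3\Lambda)^{1/\theta}.
$$

Then all levels are resolved and $2\rho h_1\le1$.

*Step 1: preliminary bounds.* Each $f_j|_X$ is an orthogonal projection of its target. So all targets and fits have Euclidean norm at most $\|y\|_2\le2n^{A+1/2}\lambda$. Also $\lambda/\sqrt n\le\epsilon_j\le\lambda$.

By Lemma 4, with $A+2$ in place of $A$, the weights of $f_j$ have $\ell^1$ norm at most $e^{B/2}\|y\|_2$. Lemma 1 then gives $\|f_j\|_\infty\le Cm^d\|y\|_2$. Hence $\|v_{j-1}\|_\infty+\sigma\le n^{A+2}\epsilon_j$, and Theorem 1 applies at every level.

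The function $f_1+\dots+f_{j-1}$ consists of Gaussians of width at least $Rh_j$. By (4), on every window of radius $\rho h_j$ it is within $e^{-B}\lambda\le\epsilon_j$ of a polynomial of degree at most $m$.

*Step 2: the error follows the local bias.* Fix $x$ and put

$$
U_j=\sup_{W(x,\rho h_j)}|v_j|,\qquad\beta_j=\beta(x,2\rho h_j),\qquad U_0=\beta_0=\|f\|_\infty .
$$

We have $\beta_j\le\beta_{j-1}\le R^r\beta_j$. Apply Theorem 1(b) at each point of $W(x,\rho h_j)$. The windows involved lie in $W(x,2\rho h_j)$, so $M\le U_{j-1}$. By Step 1, $E\le\beta_j+\epsilon_j$. Since $\sigma/\vartheta_j\le\epsilon_j$, we obtain

$$
U_j\le\Lambda\big(\beta_j+\epsilon_j+\epsilon_j^\theta U_{j-1}^{1-\theta}\big),\tag{12}
$$

where a factor $3$ has been absorbed into $\Lambda$ before the choice of $K_0$.

Young's inequality gives

$$
\Lambda\epsilon_j^\theta U_{j-1}^{1-\theta}\le\frac{U_{j-1}}{2R^r}+(2R^r\Lambda)^{1/\theta}\epsilon_j .
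$$

By induction, for some $C_3=C_3(d,r)$,

$$
U_j\le2\Lambda\beta_j+R^{C_3}\epsilon_j\qquad(1\le j\le J).\tag{13}
$$

Let $j_0$ be the first level with $\beta_j\le\epsilon_j$, or $J$ if there is none. Suppose $j_0<J$, and put $N_j=\max\{1,U_j/\epsilon_j\}$. Then $N_{j_0}\le R^{C_3+1}$, and (12) gives $N_j\le3\Lambda N_{j-1}^{1-\theta}$ for $j>j_0$.

Choose an integer $k=k(d,r)$ with $(C_3+1)(1-\theta)^k\le\frac18$. In all cases, put $j_1=\min\{j_0+k,J\}$. If $j_1<J$, the recursion gives

$$
U_{j_1}\le(3\Lambda)^{1/\theta}R^{1/8}\epsilon_{j_1}\le R^{1/4}\epsilon_{j_1}.\tag{14}
$$

*Step 3: selection stops near $x$.* Put $a_{j_1}=\rho h_{j_1}$ and $a_j=a_{j-1}-3\rho h_j$ for $j>j_1$. All these radii are at least $\rho h_{j_1}/2$. We claim that at every level $j>j_1$, no center is selected in $W(x,a_j)$, and $|f_j|\le e^{-B}\lambda$ there.

Assume this for the preceding levels. By (14) and $\epsilon_j\ge cR^{1/2}\epsilon_{j_1}$,

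$$
\sup_{W(x,a_{j-1})}|v_{j-1}|+\frac\sigma{\vartheta_j}\le U_{j_1}+Je^{-B}\lambda+\frac{\epsilon_j}R\le CR^{-1/4}\epsilon_j\le\frac{\epsilon_j}\Lambda .
$$

So Theorem 1(c) applies at every point of $W(x,a_j)$, which proves the claim. Together with (13), it gives

$$
|v_J(x)|\le U_{j_1}+Je^{-B}\lambda\le R^C(\beta_{j_0}+\epsilon_{j_0}).\tag{15}
$$

*Step 4: comparison with any bandwidth.* Let $1\le j\le J$. If $j\ge j_0$, then $\epsilon_{j_0}\le\epsilon_j$. If $j<j_0$, then

$$
\epsilon_{j_0}\le CR^{d/2}\epsilon_{j_0-1}\le CR^{d/2}\beta_{j_0-1}\le CR^{d/2}\beta_j .
$$

Moreover, either $\beta_{j_0}\le\epsilon_{j_0}$, or $j_0=J$ and $\beta_{j_0}\le\beta_j$. Thus $\beta_{j_0}+\epsilon_{j_0}\le R^C(\beta_j+\epsilon_j)$ for every $j$.

Every $h\in[n^{-1/d},1]$ is within a factor $R^3$ of some $h_j$. The two monotonicity properties of $\beta$ therefore give

$$
\beta_{j_0}+\epsilon_{j_0}\le R^C\big(\beta(x,h)+\lambda(nh^d)^{-1/2}\big).\tag{16}
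$$

With (15), this proves (10).

*Step 5: size.* Taking $h=h^*(x)$ in (16) gives $h_{j_0}^{-d}\le R^Ch^*(x)^{-d}$. This bound is trivial when no bandwidth meets the condition defining $h^*(x)$.

By Lemma 4, a cell of level $j$ contains at most $C\ell^d$ centers of that level. By Step 3, if it contains any, then $j\le j_1(x)$ for every $x$ in the cell. Each cell has volume $\asymp h_j^d$. Hence $|C^\omega|$ is at most $C\ell^d$ times the integral of a step function bounded by

$$
\sum_{j\le j_1(x)}h_j^{-d}\le R^Ch^*(x)^{-d}.
$$

This proves (11). ∎

## 5 Results on Besov classes

Let $0<p\le\infty$, $\alpha>d/p$ and $r=\lfloor\alpha\rfloor+1$. Let $\mathcal B$ be the unit ball of $B^\alpha_{p,\infty}(\Omega)$, defined by restriction from $\mathbb R^d$. Constants may now also depend on $\alpha,p,q,K$. We use the following consequence of the oscillation characterization of Besov spaces [19, Theorem 3.5.1]: for $f\in\mathcal B$,

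$$
\|f\|_\infty\le C,\qquad\|\operatorname{osc}(\cdot,h)\|_{L^p(\Omega)}\le Ch^\alpha\quad(0<h\le1).\tag{17}
$$

**Corollary 1.** *Suppose $\max\{R\sigma,\ \ell\,n^{1/p-\alpha/d}\}\le\lambda\le\sqrt n$, and put $\mu=\lambda/\sqrt n$. On $\mathcal E$, for all $f\in\mathcal B$ and $1\le q\le\infty$,*

$$
\|f^\omega-f\|_{L^q(\Omega)}\le\ell^C\mu^{2\zeta},\qquad|C^\omega|\le\ell^C\mu^{-2d/(2\alpha+d)},
$$

*where*

$$
\zeta=\min\Big\{\frac\alpha{2\alpha+d},\ \frac{\alpha-d/p+d/q}{2\alpha-2d/p+d}\Big\}.
$$

*In particular, for fixed $\sigma>0$ and $\lambda=R\sigma$, the error is $O(\ell^Cn^{-\zeta})$ and the size is $O(\ell^Cn^{d/(2\alpha+d)})$.*

*Proof.* Theorem 2 applies with $A=1+\alpha/d$. For $h\le\frac12$ and $x'\in W(x,h)$, we have $\operatorname{osc}(x,h)\le\operatorname{osc}(x',2h)$. So (17) gives $\beta(x,h)\le Ch^{\alpha-d/p}$. The condition defining $h^*$ therefore holds everywhere at

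$$
\underline h=c\,\mu^{1/(\alpha-d/p+d/2)}\ge n^{-1/d}.
$$

Thus $h^*\ge\underline h$, and (10) gives $|f^\omega-f|\le\ell^C\mu\,(h^*)^{-d/2}$. With (11), this settles the case $p=\infty$. It also gives the error bound for $q=\infty$.

Now let $p<\infty$. Split the supremum defining $\beta$ into dyadic ranges and sum $p$-th powers. Since $r>\alpha$, (17) gives $\|\beta(\cdot,h)\|_{L^p}\le Ch^\alpha$. Put $\bar h=\mu^{2/(2\alpha+d)}$. By Markov's inequality,

$$
|\{h^*<h\}|\le C(h/\bar h)^{p(\alpha+d/2)}\qquad(\underline h\le h\le1).
$$

Summing over dyadic values of $h$ between $\underline h$ and $\bar h$ gives, for $a>0$,

$$
\int_\Omega(h^*)^{-a}\le\begin{cases}C\ell\,\bar h^{-a},&a\le p(\alpha+d/2),\\ C\,\underline h^{\,d-a},&a>p(\alpha+d/2).\end{cases}
$$

Take $a=qd/2$ for the error. For the size, take $a=d$, which falls in the first case. ∎

*Remark 2.*

1. The exponent $\zeta$ is the minimax exponent for these classes [3, 6, 14]. The choice $\lambda=R\sigma$ does not involve $\alpha$, $p$ or $q$.
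2. For $p<q=2$, estimators linear in $y$ are polynomially slower [5, 14]. These include kernel ridge regression and Gaussian process means with hyperparameters fixed in advance.
3. For $\sigma=0$, put $N=\mu^{-2d/(2\alpha+d)}$. The algorithm attains $L^2$ error $\ell^CN^{-\alpha/d}$ with $\ell^CN$ Gaussians. For $\alpha>d/p$, this realizes the exponent of [8] by greedy selection from point values.

The size bound is also optimal up to logarithms.

**Proposition 2.** *Let $0<\delta\le c$. If every $f\in\mathcal B$ is within $L^2$ distance $\delta$ of a combination of $N$ Gaussians with centers in $X$ and scales at most $\omega$, then $N\ge c\,\delta^{-d/\alpha}/\ell$.*

*Proof.* We use the standard packing argument. Take $k\asymp\delta^{-1/\alpha}$, and consider signed sums of $k^d$ disjoint smooth bumps of width $1/k$ and height $ck^{-\alpha}$. The Varshamov–Gilbert bound provides $e^{ck^d}$ such functions in $\mathcal B$, with $L^2$ norms at most $C\delta$ and mutual distances at least $3\delta$.

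Their approximants are $\delta$-separated and have norm at most $C\delta$. By a volume bound, each of the at most $(n(\omega+1))^N$ available subspaces contains at most $C^N$ of them. Hence $ck^d\le CN\ell$. ∎

For $\delta=\ell^Cn^{-\alpha/(2\alpha+d)}$, this matches Corollary 1 up to logarithms.

## 6 Conclusion and future work

We have shown that least squares on greedily selected Gaussians is local, although the basis may be severely ill conditioned. This turns the stopping test of the forward-backward algorithm into a pointwise error bound. With the schedule (9), the algorithm adapts to local smoothness and produces a representation of nearly optimal size.

The results are asymptotic, and the logarithmic exponents are large and have not been optimized. Theorem 2 uses the gaps between active scales and an upper bound on $\sigma$. We have not proved it for consecutive scales, or for the particular tolerance update used in [16]. Removing the gaps, and replacing (D) by a condition suited to designs on manifolds, remain open.

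## References

1. Avesani, S., Iske, A., Multerer, M., Wenzel, T.: Greedy multiscale kernel algorithms. arXiv:2610.21615 (2026)
2. Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Ann. Statist. **36**, 64–94 (2008)
3. Delyon, B., Juditsky, A.: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215–228 (1996)
4. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
5. Donoho, D.L., Johnstone, I.M.: Minimax estimation via wavelet shrinkage. Ann. Statist. **26**, 879–921 (1998)
6. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Wavelet shrinkage: asymptopia? J. Roy. Statist. Soc. B **57**, 301–369 (1995)
7. Hangelbroek, T., Narcowich, F.J., Sun, X., Ward, J.D.: Kernel approximation on manifolds II: the $L_\infty$-norm of the $L_2$-projector. arXiv:1005.2424 (2010)
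8. Hangelbroek, T., Ron, A.: Nonlinear approximation using Gaussian kernels. J. Funct. Anal. **259**, 203–219 (2010)
9. Ing, C.-K.: Model selection for high-dimensional linear regression with dependent observations. Ann. Statist. **48**, 1959–1980 (2020)
10. Kempf, R.: Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530 (2026)
11. Lepski, O.V., Mammen, E., Spokoiny, V.G.: Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist. **25**, 929–947 (1997)
12. Li, Y., Siegel, J.W.: Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332 (2023)
13. Lot, F., Rieger, C.: Adaptive RBF-multiscale approximation on bounded domains. arXiv:2608.03424 (2026)
14. Nemirovski, A.: Topics in non-parametric statistics. In: Lecture Notes in Mathematics, vol. 1738. Springer (2000)
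15. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comp. **28**, 937–958 (1974)
16. Shekhar, P., Patra, A.: A forward backward greedy approach for sparse multiscale learning. arXiv:2102.07068 (2021)
17. Siegel, J.W., Xu, J.: Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000 (2021)
18. Stankewitz, B.: Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850 (2022)
19. Triebel, H.: Theory of Function Spaces II. Birkhäuser (1992)
20. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2004)
21. Wendland, H.: Multiscale analysis in Sobolev spaces on bounded domains. Numer. Math. **116**, 493–517 (2010)
22. Zhang, T.: Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Trans. Inform. Theory **57**, 4689–4708 (2011)
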